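# Bayesian Q-learning without an Assumed Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Q-learning algorithms project each updated belief onto a parametric family, because the maximum in the Bellman optimality equation destroys the familiar conjugate families. In this paper, we ask which beliefs would arise without the projection, and whether some other family is conjugate. For the update underlying assumed density filtering Q-learning (ADFQ), there are two opposite answers. Without likelihood noise, the update is universal. With five states, two actions, rewards in $\{0,1\}$ and $\gamma\ge1/2$, a belief can be brought arbitrarily close to every distribution on $[0,1/(1-\gamma)]$. With Gaussian noise and unrestricted rewards, every density can be approached in total variation. In these cases every conjugate family, parametric or not, is dense. With both noise and bounded rewards, however, there is a conjugate family of unimodal densities. Moreover, beliefs started from Gaussian priors become asymptotically Gaussian along every data sequence that visits all state-action pairs infinitely often.

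## 1 Introduction

Bayesian reinforcement learning represents an agent's knowledge by probability distributions, which guide exploration and determine how much weight new experience receives. The approach is simplest when the distributions stay in a conjugate family. With a single action, the temporal difference (TD) target is affine in the next value, and Gaussians are conjugate. With several actions, the target contains a maximum.

Existing algorithms respond by approximating. Bayesian Q-learning [2] returns to a normal-gamma family after each step, and Kalman TD Q-learning [3] uses the unscented transform. ADFQ, due to Jeong, Zhang, Pappas and Lee [1], multiplies the current belief by the density of the TD target and then fits a Gaussian. Its authors motivate this by the difficulty of finding conjugate distributions, and they observe that one update leaves the Gaussian family. This leaves open whether a larger family, such as the log-concave or unimodal densities, is closed under the update. It also leaves open whether the discarded shapes would have persisted.

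In this paper, we study the ADFQ update with the projection removed. Its behavior depends on the range of the rewards and on the noise parameter $\sigma_w$ of the likelihood.

| | $\sigma_w=0$ | $\sigma_w>0$ |
|---|---|---|
| Rewards in $[0,1]$ | Every law on $[0,\frac1{1-\gamma}]$ can be approached (Theorem 1) | Unimodal conjugate family and Gaussian limit (Theorems 3, 4) |
| Rewards in $\mathbb R$ | Every law on $\mathbb R$ can be approached (Theorem 1) | Every density can be approached in $L^1$ (Theorem 2) |

In none of the four cases is a finite-dimensional exponential family conjugate (Theorem 5). All results hold for any number of actions greater than one.

To our knowledge, the iterated update has not been analyzed before. The calculations in [1] and in Hennig's earlier work [4] treat one step from Gaussian inputs. The limit theorems of [1] concern two actions and assume that the variances vanish. Chen and Ryzhov [5] prove consistency for several approximate Bayesian schemes with parametric beliefs. Ho, Singh and Guo [6] characterize a joint posterior over all Q-values, which is a different object from the independent beliefs used here.

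Impossibility results are known for finite-dimensional nonlinear filters [9] and for statistics closed under distributional Bellman operators [7, 8]. Our density theorems concern a different update, and they exclude infinite-dimensional shape constraints as well. They are closer in spirit to Freedman's theorem on wandering posteriors [10]. That theorem uses a generic prior on an infinite-dimensional space, whereas our priors may be any fixed Gaussians on the line.

## 2 Background

### 2.1 Exact Belief Updates

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Let $\gamma\in(0,1)$, and let $\mathcal R\subset\mathbb R$ be the set of possible rewards. A *belief* is a continuous, strictly positive probability density on $\mathbb R$ that vanishes at infinity. A *configuration* assigns a belief $p_{s,a}$, with distribution function $P_{s,a}$, to every state-action pair.

A transition $(s,a,r,s')$ with $r\in\mathcal R$ has the TD target
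$$T=r+\gamma\max_b Q_{s',b},$$
where the $Q_{s',b}\sim p_{s',b}$ are independent. The maximum has density
$$\sum_b p_{s',b}\prod_{b'\ne b}P_{s',b'}. \tag{1}$$
The *likelihood* $\ell$ is the density of $T+W$, with $W\sim\mathcal N(0,\sigma_w^2)$ independent of $T$. Writing $\langle\cdot\rangle$ for normalization to mass one, the *exact update* is
$$p_{s,a}\leftarrow\langle p_{s,a}\,\ell\rangle. \tag{2}$$
Both $\ell$ and the updated density are beliefs. Eq. 2 is the update of [1] before any approximation of the likelihood or the posterior. We write $w=\sigma_w^2$, and $\phi$ for the density of $W$ when $w>0$.

### 2.2 Conjugacy and Reachability

A nonempty set of beliefs is *conjugate* if Eq. 2 returns a member of the set whenever all its input beliefs are members. A belief is *reachable* if some finite sequence of transitions produces it. Transitions may come in any order, as in experience replay. An infinite sequence is *fair* if it updates every pair infinitely often.

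A compact interval $I$ of positive length is *covered* if
$$I\subset\bigcup_{r\in\mathcal R}(r+\gamma I).$$
The range of returns $[0,1/(1-\gamma)]$ is covered if $\mathcal R=[0,1]$, and also if $\mathcal R=\{0,1\}$ and $\gamma\ge1/2$. If $\mathcal R=\mathbb R$, every compact interval of positive length is covered.

## 3 Universality of Exact Belief Updates

In this section the initial configuration is arbitrary, and the two theorems assume $|\mathcal S|\ge5$. All proofs are in Appendix A.

### 3.1 Updates without Noise

We first produce point masses, by passing concentration back and forth between two states.

**Lemma 1.** *Let $\sigma_w\ge0$ and let $x$ belong to a covered interval. Let $u_1\neq u_2$ be states, and let $E$ be a set of pairs, none of them at $u_2$. The beliefs in $E$ can be brought simultaneously into any weak neighborhood of $\delta_x$, changing only beliefs in $E$ and at $u_1,u_2$.*

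The maximum of a point mass and a diffuse variable has an atom, with a continuous part to its right. Multiplying by this law adds an atom to a belief and reweights the mass on its right by a known function. Two such multiplications let us prescribe the weight of the new atom.

**Theorem 1.** *Let $\sigma_w=0$ and let $I$ be covered. At every pair, every probability measure on $I$ is a weak limit of reachable beliefs.*

### 3.2 Updates with Gaussian White Noise

Noise smooths the atom. A large reward, however, exponentially tilts the law of the target, and the tilt can put two next actions into competition. The log-likelihood then acquires a kink with adjustable position and slope. These kinks replace the atoms.

**Theorem 2.** *Let $\sigma_w>0$ and $\mathcal R=\mathbb R$. At every pair, every probability density on $\mathbb R$ is an $L^1$ limit of reachable beliefs.*

### 3.3 Consequences for Assumed Densities

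**Corollary 1.** *Under the hypotheses of Theorem 1 or 2, with the corresponding target distributions and topology:*

1. *The closure of every conjugate family contains every target.*
2. *There is a fair sequence along which the beliefs at every pair have every target as a subsequential limit.*
3. *For every $k$ and $\varepsilon>0$, some reachable belief has total variation distance at least $1-\varepsilon$ from every density with at most $k$ monotone pieces.*

A mixture of $k$ univariate Gaussians has at most $k$ modes [11]. Thus mixtures of any fixed size have worst-case approximation error one.

## 4 Noise and Bounded Rewards

Let $\mathcal R\subset[-\rho,\rho]$. For $w>0$, let $m(q)$ and $v(q)$ be the mean and variance of $T$ given $T+W=q$. Differentiation under the integral gives Tweedie's identities [12]:
$$(\log\ell)'(q)=\frac{m(q)-q}{w},\qquad m'(q)=\frac{v(q)}{w}. \tag{3}$$

### 4.1 A Unimodal Conjugate Family

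For $c,B>0$, let $\mathcal T(c,B)$ consist of the beliefs $p$ for which $p(x)e^{cx}$ is nonincreasing on $[B,\infty)$ and $p(x)e^{-cx}$ is nondecreasing on $(-\infty,-B]$. Every Gaussian belongs to such a class.

**Lemma 2.** *Suppose $D=(1-\gamma)B-\rho-2\gamma|\mathcal A|/c>0$. If $w>0$, suppose also that*
$$\int_{-D}^\infty z\,\phi(z)e^{-cz/2}\,dz<0. \tag{4}$$
*Then $\mathcal T(c,B)$ is conjugate. If $w>0$, there is $\kappa>0$ such that every target formed from its members satisfies*
$$m(q)\le q-\kappa\quad(q\ge B),\qquad m(q)\ge q+\kappa\quad(q\le-B). \tag{5}$$
*The hypotheses hold for fixed $c$ and large $B$. They also hold for fixed $B>\rho/(1-\gamma)$ and large $c$.*

No point mass outside $[-B,B]$ is a limit of members of $\mathcal T(c,B)$. After centering the rewards, this shows that Theorem 1 cannot extend beyond the range of returns for all priors. With noise, we can also control the shape inside that range.

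**Theorem 3.** *Let $\sigma_w>0$ and $B>\rho/(1-\gamma)$. For all sufficiently large $c$, the family*
$$\mathcal U(c,B)=\{p\in\mathcal T(c,B):\ \log p(x)+cx^2/2\text{ is concave on }[-B,B]\}$$
*is conjugate. Its members are unimodal, and it contains $\mathcal N(\mu,\sigma^2)$ whenever $0<\sigma^2\le\min(1,B-|\mu|)/c$.*

### 4.2 Convergence to Gaussian Beliefs

Theorem 3 requires narrow priors. The next theorem allows Gaussian priors of any width, and its main assertion needs no probabilistic assumption on the data. Let $p_{s,a;n}$ be the belief at $(s,a)$ after its $n$th update.

**Theorem 4.** *Let $\sigma_w>0$, let the rewards be bounded, and let each prior belong to some $\mathcal T(c,B)$. Along every fair sequence there are bounded centers $\mu_{s,a;n}$ such that*
$$\big\|p_{s,a;n}-\mathcal N(\mu_{s,a;n},\sigma_w^2/n)\big\|_1\to0 .$$
*If the $k$th update of $(s,a)$ uses $(r_k,s'_k)$, and $\mu^{(k)}$ denotes the centers just before it, then*
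$$\mu_{s,a;n}=\frac1n\sum_{k=1}^n\Big(r_k+\gamma\max_b\mu^{(k)}_{s'_k,b}\Big)+o(1). \tag{6}$$
*If the observations at each pair are independent draws from an MDP, then $\mu_{s,a;n}\to Q^*(s,a)$ almost surely.*

Apart from its error term, Eq. 6 is Q-learning with learning rate $1/n$. The vanishing spread of the beliefs is part of the conclusion.

### 4.3 Exponential Families

The Gaussian limit does not come from an exact exponential-family representation.

**Theorem 5.** *Let $\sigma_w\ge0$, and let $\mathcal R$ be any reward set with a covered interval. The logarithms of the members of any conjugate family span an infinite-dimensional space.*

## 5 Demonstration in a Discrete MDP

Take five states, two actions, uniform transitions, fair-coin rewards in $\{0,1\}$ and $\gamma=0.9$, so that $Q^*\equiv5$. Give every pair the prior $\mathcal N(0,100)$, and sample pairs uniformly.

Every finite sequence of transitions has positive probability. If $\sigma_w=0$, Theorem 1 therefore shows that, with positive probability, some belief comes to place mass above $0.49$ within $0.01$ of each of the values $1$ and $9$. If $\sigma_w>0$, Theorem 4 shows that all beliefs almost surely become asymptotically Gaussian, with centers tending to $5$.

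For a fixed finite sequence, the beliefs converge uniformly to the noise-free beliefs as $\sigma_w\to0$, by induction on Eqs. 1 and 2. The same two peaks therefore occur under small noise, but only as a transient.

## 6 Discussion

We described the beliefs that the ADFQ update generates when it is not projected.

**Conjugacy.** In the universal regimes, no shape constraint that is closed under limits and excludes even one target distribution can be conjugate.

**The role of noise.** The parameter $\sigma_w$ was introduced in [1] to model stochasticity. With bounded rewards, any positive value also makes the Gaussian shape asymptotically correct.

**Scope.** Theorems 1 and 2 concern possible replay sequences. They do not describe typical data, and their sequences need not form a single trajectory. Theorem 1 is proved only in the weak topology. Theorem 4 concerns Eq. 2 and makes no claim about the convergence of the projected algorithm.

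## References

1. H. Jeong, C. Zhang, G. J. Pappas and D. D. Lee. Assumed density filtering Q-learning. *IJCAI*, 2019. arXiv:1712.03333.
2. R. Dearden, N. Friedman and S. Russell. Bayesian Q-learning. *AAAI*, 1998.
3. M. Geist and O. Pietquin. Kalman temporal differences. *Journal of Artificial Intelligence Research*, 39, 2010.
4. P. Hennig. Expectation propagation on the maximum of correlated normal variables. arXiv:0910.0115, 2009.
5. Y. Chen and I. O. Ryzhov. Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research*, 68(1), 2020.
6. C. W. Ho, S. S. Singh and J. Guo. Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845, 2026.
7. M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
8. A. Marthe, A. Garivier and C. Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.
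9. M. Hazewinkel, S. I. Marcus and H. J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters*, 3(6), 1983.
10. D. A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36, 1965.
11. M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. *Scale-Space Methods in Computer Vision*, 2003.
12. B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

# Appendix

## A Proofs

### A.1 Lemma 1

Let $J$ be a compact interval of positive length. Call a belief $(J,\varepsilon)$-*peaked* if both its supremum and its mass outside $J$ are at most $\varepsilon$.

*(a) If $s\ne s'$ and all maximizers of the likelihood of $(s,a,r,s')$ lie in the interior of $J$, then repeating this transition makes $p_{s,a}$ $(J,\varepsilon)$-peaked for any $\varepsilon>0$.*

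The likelihood does not change during the repetitions. Choose $\lambda,\lambda'$ with $\sup_{J^c}\ell\le\lambda<\lambda'<\max\ell$. Then $\int p\,\ell^k\ge C(\lambda')^k$ for some $C>0$. Outside $J$ we get $\langle p\ell^k\rangle\le C^{-1}(\lambda/\lambda')^kp$, which proves (a).

*(b) Given $J$, $r$ and $\eta>0$, there is $\varepsilon>0$ with the following property. If all beliefs at $s'$ are $(J,\varepsilon)$-peaked, then all maximizers of $\ell$ lie in the interior of $r+\gamma J+[-\eta,\eta]$.*

Put $\varepsilon'=|\mathcal A|\varepsilon$. The density in Eq. 1 is at most $\varepsilon'$ outside $J$, and its maximum is at least $(1-\varepsilon')/|J|$. This settles $w=0$. For $w>0$, write $r+\gamma J=[t_0,t_1]$. For $q\ge t_1+\eta$,
$$\ell(q)\le e^{-\eta^2/(2w)}\ell(t_1)+\varepsilon'\phi(0),\qquad \ell(t_1)\ge(1-\varepsilon')\phi(t_1-t_0).$$
Thus $\ell(q)<\ell(t_1)$ for small $\varepsilon$. The left side is symmetric, which proves (b).

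Let $I\ni x$ be covered. Choose $J_0\supset I$ whose interior contains the maximizers of one current likelihood with next state $u_2$. For even $N$, work backward from $x_N=x$ to find $x_k\in I$ and $r_k\in\mathcal R$ with $x_k=r_k+\gamma x_{k-1}$. Put
$$J_k=r_k+\gamma J_{k-1}+[-\eta,\eta].$$

By (a), make all beliefs at $u_1$ peaked on $J_0$. By (b) and (a), make those at $u_2$ peaked on $J_1$, then those at $u_1$ peaked on $J_2$, and so on. At each stage use the $\varepsilon$ that the next stage requires. At stage $N$, update the pairs in $E$ from $u_2$. Since $x\in J_N$ and $|J_N|\le\gamma^N|J_0|+2\eta/(1-\gamma)$, the lemma follows. ∎

### A.2 Theorem 1

Fix $(s,a)$ and three other states $u_1,u_2,u_3$. We never update action $1$ at $u_3$. Let $\mathcal P$ be the set of beliefs reachable at $(s,a)$ under this restriction, and let $\overline{\mathcal P}$ be its weak closure.

For a given $r\in\mathcal R$, let $g$ and $G$ be the density and distribution function of $r+\gamma Q_{u_3,1}$. For $x\in r+\gamma I$, Lemma 1 brings all other beliefs at $u_3$ close to $\delta_{(x-r)/\gamma}$ without changing $p_{s,a}$. The target of $(s,a,r,u_3)$ then converges in law to $\max(x,r+\gamma Q_{u_3,1})$. Beliefs are bounded and continuous, so
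$$p\in\mathcal P\ \Longrightarrow\ \langle\Gamma_xp\rangle\in\overline{\mathcal P},\qquad \Gamma_xp=p(x)G(x)\,\delta_x+p(q)g(q)\mathbf 1_{q>x}\,dq. \tag{7}$$

Let $I_0$ be the set of points of $I$ that are interior to some $r+\gamma I$. It is dense in $I$, so it suffices to obtain every law with finite support in $I_0$. We use induction on the number of atoms, starting from Lemma 1.

Write the desired law as $\theta\delta_x+(1-\theta)\nu$, where $0<\theta<1$ and $x$ is the leftmost atom. Choose $r$ and a small $\eta>0$ such that $U=[x-\eta,x+\eta]$ lies in $r+\gamma I$ and strictly to the left of the support of $\nu$.

*First multiplication.* By induction, there are $p_n\in\mathcal P$ converging weakly to $\langle g^{-2}\nu\rangle$. Their mass on $U$ tends to zero, so there are interior points $x_n$ of $U$ with $p_n(x_n)\to0$. Hence
$$\langle\Gamma_{x_n}p_n\rangle\to\langle g^{-1}\nu\rangle.$$
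Each measure on the left belongs to $\overline{\mathcal P}$ and has an atom inside $U$. Densities converging to it cannot remain bounded on $U$. We can therefore choose $\tilde p_n\in\mathcal P$ with
$$\tilde p_n\to\langle g^{-1}\nu\rangle,\qquad \max_U\tilde p_n\to\infty.$$
The weak convergence also forces $\min_U\tilde p_n\to0$.

*Second multiplication.* For $y\in U$, the ratio of the atom of $\Gamma_y\tilde p_n$ to its remaining mass is
$$\frac{\tilde p_n(y)G(y)}{\int_y^\infty\tilde p_n\,g}.$$
This is continuous in $y$. Its denominator converges uniformly on $U$ to a positive constant, and $G$ is bounded below by a positive constant on $U$. For large $n$, the ratio therefore equals $\theta/(1-\theta)$ at some $y_n\in U$.

Along a subsequence, $y_n\to y\in U$. The normalized continuous part of $\Gamma_{y_n}\tilde p_n$ converges to $\nu$. By Eq. 7, $\theta\delta_y+(1-\theta)\nu\in\overline{\mathcal P}$. Letting $\eta\to0$ completes the induction. ∎

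### A.3 Theorem 2

Choose four states $u_1,\dots,u_4$ other than the state of the given pair. Call a bounded, positive, continuous function $\psi$ a *multiplier of level $j$* if the following holds in every configuration. Any belief $p$ at a state outside $\{u_1,\dots,u_j\}$ can be brought arbitrarily close to $\langle p\psi\rangle$ in $L^1$, changing only $p$ and the beliefs at those $j$ states.

A multiplier of one level is a multiplier of all higher levels. Products of multipliers are multipliers, because $p\mapsto\langle p\psi\rangle$ is continuous in $L^1$.

We repeatedly use one observation. If targets converge in law to $\nu$, their likelihoods converge boundedly and pointwise to $\phi*\nu$. The corresponding updates of a fixed belief then converge in $L^1$.

*Step 1: Gaussian factors.* By Lemma 1, all beliefs at $u_1$ can be brought close to $\delta_0$. Thus $\phi(q-r)$ is a multiplier of level 2 for every $r$. Taking products, so is $e^{-K(q-x)^2/2}$ for every $x$ and every positive integer $Kw$.

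*Step 2: kinks.* We claim that for all $C,d>0$,
$$e^{-q^2/w}\big(1+Ce^{dq/w}\big) \tag{8}$$
is a multiplier of level 3.

Fix a configuration, and let $g$ be the density of $\gamma Q_{u_3,1}$. When $K\gamma^2w$ is a positive integer, Step 1 brings this variable arbitrarily close in law to a variable $Y_K$ with density
$$Z_K^{-1}g(t)e^{-K(t+d)^2/2},\qquad Z_K\sim g(-d)\sqrt{2\pi/K}\quad(K\to\infty).$$
Bring the other beliefs at $u_3$ close to $\delta_0$, and put $M=\max(0,Y_K)$. Update $p$ from $u_3$ with reward $-\theta w$, and then apply the multiplier $\phi(q-\theta w)$. This brings $p$ arbitrarily close to $\langle p\psi_K\rangle$, where
$$\psi_K(q)=e^{-q^2/w}\,\mathbb E\exp\{(q/w+\theta)M-M^2/(2w)\}.$$

Choose $\theta=2Kd+\lambda$ with $\lambda$ fixed. The expectation equals
$$\Pr(Y_K\le0)+Z_K^{-1}\int_0^\infty g(t)\,e^{-K(t-d)^2/2}\,e^{(q/w+\lambda)t-t^2/(2w)}\,dt.$$
As $K\to\infty$, $\psi_K$ converges pointwise to Eq. 8 with
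$$C=\frac{g(d)}{g(-d)}\,e^{\lambda d-d^2/(2w)},$$
and $\lambda$ can be chosen to give any $C>0$. The last exponential in the integrand is at most $e^{(q+\lambda w)^2/(2w)}$, so the $\psi_K$ are uniformly bounded. Dominated convergence proves the claim.

*Step 3: finitely supported laws.* Fix $x_0<\dots<x_N$ and positive probabilities $\pi_j$. Put
$$d_j=x_j-x_{j-1},\qquad\beta_j=\frac{\pi_j}{p(x_j)},\qquad C_j=\frac{\beta_j}{\beta_{j-1}}e^{-K(x_j^2-x_{j-1}^2)/2}.$$
For integers $Kw>2N$, Steps 1 and 2 give the level 3 multiplier
$$\beta_0e^{-K(q-x_0)^2/2}\prod_{j=1}^N\big(1+C_je^{Kd_jq}\big)=\sum_{E\subset\{1,\dots,N\}}\beta_E\,e^{-K\Delta_E}e^{-K(q-x_E)^2/2}.$$
The identity follows by completing squares, with
$$x_E=x_0+\sum_{j\in E}d_j,\qquad \beta_E=\beta_0\prod_{j\in E}\frac{\beta_j}{\beta_{j-1}},\qquad \Delta_E=\sum_{j\in E}\ \sum_{i<j,\ i\notin E}d_id_j.$$
We have $\Delta_E>0$ unless $E=\{1,\dots,j\}$ for some $0\le j\le N$. For that set, $\Delta_E=0$, $x_E=x_j$ and $\beta_E=\beta_j$. As $K\to\infty$, the multiplied belief therefore converges weakly to $\sum_j\pi_j\delta_{x_j}$.

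*Step 4: total variation.* Apply Step 3 to one belief at $u_4$. Use Lemma 1 to concentrate the other beliefs there to the left of its limiting support. This shows that $\phi*\nu$ is a multiplier of level 4 for every finitely supported $\nu$. Multiplying by Gaussian factors gives every function
$$\psi(q)=\sum_j\alpha_je^{-K(q-x_j)^2/2},\qquad\alpha_j>0,\quad Kw\in\{1,2,\dots\}.$$

Let $h$ be a continuous density with compact support. Convolving $h/p$ with a narrow Gaussian and taking Riemann sums shows that such functions $\psi$ approximate $h/p$ uniformly. Since $\|p\psi-h\|_1\le\|\psi-h/p\|_\infty$, the density $h$ is a limit of reachable beliefs. These $h$ are dense among all densities. ∎

### A.4 Corollary 1

For part 1, start a five-state configuration inside the conjugate family. Every reachable belief remains in it.

For part 2, choose a countable dense set of targets. List all triples consisting of a pair, one of these targets and an accuracy $1/n$. The theorems hold from every configuration, so the listed goals can be met in succession. Update every pair once between consecutive goals to ensure fairness.

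For part 3, choose $N>k$ points $x_j$ in a covered interval, with mutual distances at least $2d>0$. For $\eta<\min(d,1)$, some reachable belief gives mass at least $(1-\eta)/N$ to each $E_j=[x_j-\eta,x_j+\eta]$. A density $h$ with at most $k$ monotone pieces is monotone on all but at most $k$ of the intervals $(x_j-d,x_j+d)$. For each remaining $j$,
$$\int_{E_j}h\le\frac{2\eta}{d-\eta}\int_{x_j-d}^{x_j+d}h.$$
Testing on the union of these $E_j$ shows that the distance is at least $(1-\eta)(1-k/N)-2\eta/(d-\eta)$. Take $N$ large and then $\eta$ small. ∎

### A.5 Lemma 2

Let $p\in\mathcal T(c,B)$ have distribution function $P$. For $x\ge B+2|\mathcal A|/c$ we have $P(x)\ge(x-B)p(x)$, and hence $(\log P)'(x)\le c/(2|\mathcal A|)$. In this range, each term of Eq. 1 multiplied by $e^{cx/2}$ is nonincreasing. For $x\le-B$, each term multiplied by $e^{-cx}$ is nondecreasing.

Since $B-D=\rho+\gamma(B+2|\mathcal A|/c)$, the density $f$ of $T$ has the following properties:

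- $f(t)e^{ct/2}$ is nonincreasing for $t\ge B-D$;
- $f(t)e^{-ct/2}$ is nondecreasing for $t\le-B+D$.

If $w=0$, then $\ell=f$, and multiplication by $\ell$ preserves $\mathcal T(c,B)$.

If $w>0$, use Eq. 4 to choose $\kappa\in(0,D)$ with $\int_{-D}^\infty(z+\kappa)\phi(z)e^{-cz/2}dz\le0$. For $q\ge B$,
$$\begin{aligned}\ell(q)\big(m(q)-q+\kappa\big)&=\int(z+\kappa)\phi(z)f(q+z)\,dz\\&\le f(q-\kappa)\int_{-D}^\infty(z+\kappa)\phi(z)e^{-c(z+\kappa)/2}\,dz\le0.\end{aligned}$$
Here we discarded the negative contribution of $z<-D$, and used the first property separately on each side of $z=-\kappa$. The case $q\le-B$ is symmetric. This proves Eq. 5. By Eq. 3, $\ell$ decreases on $[B,\infty)$ and increases on $(-\infty,-B]$, which gives conjugacy.

Finally, as $B\to\infty$ with $c$ fixed, $D\to\infty$ and the integral in Eq. 4 tends to $\mathbb E[We^{-cW/2}]<0$. As $c\to\infty$ with $B>\rho/(1-\gamma)$ fixed, $D$ has a positive limit and the integral tends to $-\infty$. ∎

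### A.6 Theorem 3

We first show that a concentrated target stays concentrated after conditioning.

**Lemma 3.** *Given $w,L,\eta>0$, there is $\varepsilon>0$ such that the following holds. If $J\subset[-L,L]$ is an interval with $\Pr(T\notin J)\le\varepsilon$, then for all $|q|\le L$,*
$$\operatorname{dist}(m(q),J)\le\eta,\qquad v(q)\le(|J|+\eta)^2.$$

*Proof.* We have $\ell(q)\ge(1-\varepsilon)\phi(2L)$ and $\operatorname{dist}(t,J)\le|t-q|+2L$. Therefore
$$\mathbb E\big[\operatorname{dist}(T,J)^2\mid T+W=q\big]\le\frac{\varepsilon\,\sup_z(|z|+2L)^2\phi(z)}{(1-\varepsilon)\phi(2L)},$$
which is at most $\eta^2$ for small $\varepsilon$. Jensen's and Minkowski's inequalities give the two bounds. ∎

A member $p$ of $\mathcal U(c,B)$ increases up to $-B$, is log-concave on $[-B,B]$, and decreases after $B$. It is thus unimodal, with a mode $x^*\in[-B,B]$. The claim about Gaussians follows by differentiation.

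Put $\eta=\min(1,\sigma_w/5)$. On $[x^*+\eta,\infty)$, $\log p$ decreases at rate at least $c\eta$, so $p(x+\eta)\le e^{-c\eta^2}p(x)$ there. The mass above $x^*+2\eta$ is consequently at most $e^{-c\eta^2}$, and likewise below $x^*-2\eta$.

A target formed from such beliefs therefore lies, with probability at least $1-2|\mathcal A|e^{-c\eta^2}$, in an interval $J\subset[-B-2,B+2]$ of length at most $4\eta$. For large $c$, Lemma 3 gives $v\le25\eta^2\le w$ on $[-B,B]$. By Eq. 3, $\ell$ is log-concave there, so the concavity condition is preserved. Lemma 2 preserves the tail conditions. ∎

### A.7 Theorem 4

Choose a common $c$ for the priors, and enlarge $B$ until all of them belong to $\mathcal T(c,B)$ and Lemma 2 applies. Put $\Lambda=[-B,B]$.

Fix a pair and suppress its index. Let $\ell_k,m_k,v_k$ belong to its $k$th update, and put
$$L_n=\sum_{k\le n}\log\ell_k,\qquad\bar m_n=\frac1n\sum_{k\le n}m_k,\qquad J_n=\bar m_n(\Lambda).$$
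Then
$$p_n=\langle p_0e^{L_n}\rangle,\qquad L_n'(q)=\frac nw\big(\bar m_n(q)-q\big).$$
Each $m_k$ is nondecreasing and satisfies Eq. 5. Hence $J_n\subset[-B+\kappa,B-\kappa]$, and $|J_n|$ is the average of the lengths $|m_k(\Lambda)|$.

*Step 1: concentration near $J_n$.* Fix $0<\eta\le\kappa/3$ and let $j=\max J_n$. For every $q\ge j+\eta$ we have $L_n'(q)\le-n\eta/w$. Inside $\Lambda$ this follows from $\bar m_n\le j$, and beyond $B$ it follows from Eq. 5. Comparing the mass above $j+3\eta$ with the mass of $[j+\eta,j+2\eta]$ gives
$$\int_{j+3\eta}^\infty p_n\le\frac{e^{-n\eta^2/w}}{\eta\,\min_\Lambda p_0}.$$
The same bound holds on the left. Thus the mass of $J_n+[-3\eta,3\eta]\subset\Lambda$ tends to one.

*Step 2: the intervals shrink.* Let $\omega\le2B$ be the maximum over all pairs of $\limsup_n|J_n|$. By fairness and Step 1, at late times every belief gives mass $1-o(1)$ to an interval in $\Lambda$ of length at most $\omega+7\eta$.

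If $x_b\in[l_b,l_b+d]$ for all $b$, then $\max_bx_b\in[\max_bl_b,\max_bl_b+d]$. Every late target therefore lies, with probability $1-o(1)$, in an interval in $\Lambda$ of length at most $\gamma(\omega+7\eta)$. Lemma 3 gives
$$|m_k(\Lambda)|\le\gamma(\omega+7\eta)+2\eta$$
for all large $k$, at every pair. Averaging and letting $\eta\to0$ yields $\omega\le\gamma\omega$, so $\omega=0$.

The variance bound in Lemma 3 now gives $\sup_\Lambda v_k\to0$. By Eq. 3,
$$L_n''=-\frac nw\,(1+o(1))\quad\text{uniformly on }\Lambda. \tag{9}$$

*Step 3: Gaussian shape.* We apply Laplace's method. Put $\mu_0=0$, and for $n\ge1$ let $\mu_n$ maximize $L_n$. It is a fixed point of $\bar m_n$, so Eq. 5 places it in $\Lambda$ and hence in $J_n$. For large $n$, Eq. 9 and the monotonicity of $L_n$ outside $\Lambda$ give
$$L_n(q)-L_n(\mu_n)\le\begin{cases}-n(q-\mu_n)^2/(4w),&q\in\Lambda,\\-n\kappa^2/(4w),&q\notin\Lambda.\end{cases}$$

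Substitute $q=\mu_n+z\sqrt{w/n}$. By Eq. 9 and the uniform continuity of $\log p_0$ on $\Lambda$,
$$\frac{p_0(q)}{p_0(\mu_n)}\,e^{L_n(q)-L_n(\mu_n)}\to e^{-z^2/2}$$
for each $z$. Where $q\in\Lambda$, the left side is at most a constant times $e^{-z^2/4}$. Its integral over the remaining $z$ is $O(\sqrt n\,e^{-n\kappa^2/(4w)})$. The convergence thus holds in $L^1(dz)$, and normalizing proves the first assertion.

*Step 4: the centers.* Every belief concentrates around its current center. Lemma 3 therefore gives
$$m_k(q)=r_k+\gamma\max_b\mu^{(k)}_{s'_k,b}+o(1)$$
uniformly on $\Lambda$. Since $\mu_n=\bar m_n(\mu_n)$, Eq. 6 follows.

For MDP data, the strong law of large numbers shows that the averages of $r_k+\gamma\max_bQ^*(s'_k,b)$ converge almost surely to $Q^*(s,a)$. By Eq. 6, the finite number
$$\xi=\max_{s,a}\limsup_n|\mu_{s,a;n}-Q^*(s,a)|$$
satisfies $\xi\le\gamma\xi$. Hence $\xi=0$. ∎

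### A.8 Theorem 5

Suppose that the log-densities of a conjugate family lie in a finite-dimensional space $H$ of continuous functions. We may assume that $H$ contains the constants. Such a space is closed under pointwise limits.

*Case $w=0$.* Let $h$ be a continuous positive density on a covered interval $I$. By Corollary 1, members $p_n$ of the family converge weakly to $h$. Put $\lambda_n=\log p_n|_I$.

Suppose that the oscillations of $\lambda_n$ tend to infinity along a subsequence. A further subsequence of $(\lambda_n-\max\lambda_n)/\operatorname{osc}\lambda_n$ then converges uniformly to a function with range $[-1,0]$. Choose two subintervals on which this function is below $-2/3$ and above $-1/3$, respectively. The ratio of their $p_n$-masses tends to zero, contradicting $h>0$.

The oscillations are therefore bounded. Since $\int_Ip_n\to1$, the $\lambda_n$ are bounded too, and a subsequence converges uniformly. Its limit must be $\log h$. Thus $H|_I$ contains every continuous function on $I$, which is impossible.

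*Case $w>0$.* By Eq. 2, $H$ contains $\log\ell$ for every likelihood formed from members of the family. Start a configuration inside the family, fix $r$, and use the construction preceding Eq. 7. Passing to the limit shows that $\log\ell_x\in H$ for every $x\in r+\gamma I$, where
$$\ell_x(q)=G(x)\phi(q-x)+\int_x^\infty\phi(q-t)g(t)\,dt.$$
For interior $x$, the space $H$ therefore contains
$$\chi_x(q)=\partial_x\log\ell_x(q)=\frac{G(x)(q-x)\phi(q-x)}{w\,\ell_x(q)}.$$

Let $x<x'$ and $q>x'+2$. Then
$$|\ell_x(q)-\ell_{x'}(q)|\le\phi(q-x'),\qquad\ell_{x'}(q)\ge\big(G(x'+2)-G(x'+1)\big)\phi(q-x'-1).$$
As $q\to\infty$, it follows that $\ell_x(q)/\ell_{x'}(q)\to1$, and so $\chi_x(q)/\chi_{x'}(q)\to0$. The functions $\chi_x$ are therefore linearly independent, contradicting $\dim H<\infty$. ∎
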